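\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\T}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\fnorm}[1]{\Vert #1\Vert_{\mathrm F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\asp}{\alpha_{\mathrm{sp}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the TenIPS Error Bound for Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entries of a data tensor are often observed with unequal and unknown probabilities, called propensities. The \textsc{TenIPS} method of Yang, Ding, Wu and Udell estimates the propensities by constrained maximum likelihood, and then applies a higher-order SVD to the reweighted observations. Its error analysis relies on the theory of 1-bit matrix completion and on the Davis--Kahan theorem. In this paper, we replace each of these by a short, self-contained argument. We prove the general error bound in full, with smaller constants. For cubical tensors of order at least four, the same argument gives the stated rate without its logarithm or its condition number. For orders two and three, where the original derivation of that rate has a gap, we show that the rate is false and determine the correct exponent.
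\end{abstract}

\section{Introduction}

A common way to complete a tensor of low multilinear rank is to reweight its observed entries and apply a truncated higher-order SVD (HOSVD) \cite{DDV00,XYZ17,HN20}. When entries are missing not at random, the weights must be estimated too. For matrices, Ma and Chen \cite{MC19} do this by running 1-bit matrix completion \cite{DPVW14} on the observation mask. Yang, Ding, Wu and Udell \cite{YDWU21} combine this idea with the square unfolding of \cite{MHWG14} to obtain \textsc{TenIPS}. Their main result is an error bound for arbitrary tensors \cite[Theorem 5]{YDWU21}, which they specialize to cubical tensors of exactly low rank \cite[Theorem 4]{YDWU21}.

We know of no proof of this result other than the original, which has two substantial parts. The propensity error is imported from \cite{DPVW14,MC19}. There it is bounded through high moments, symmetrization, the Ledoux--Talagrand contraction principle \cite{LT91} and Seginer's theorem on random matrices \cite{Seg00}. The HOSVD error is split into six terms and bounded with a variant of the Davis--Kahan theorem \cite{YWS15}.

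The works closest to ours concern the second part. For signals of exactly low rank, Zhang and Xia \cite{ZX18} and Luo, Han and Zhang \cite[Theorem 2]{LHZ20} bound the projection error without comparing subspaces. For arbitrary matrices, Kumar et al.\ \cite[Theorem 1]{KLX25} give a bound that needs no spectral gap but multiplies the approximation error by $2+\sqrt2$. The general \textsc{TenIPS} bound requires both arbitrary rank and coefficient one on the tail energy.

In this paper, we prove both parts directly. For the propensities, a two-point inequality linearizes the link function on the mask variables themselves, so a net bound is all that remains. For the HOSVD, we treat one singular vector at a time, and no cross terms arise. This proves \cite[Theorem 5]{YDWU21} in full (Theorem~\ref{thm:general}) and strengthens \cite[Theorem 4]{YDWU21} for every order $N\ge4$ (Theorem~\ref{thm:special}). For $N=2,3$ the latter statement is false (Proposition~\ref{prop:counter}), and Theorem~\ref{thm:special} gives the correct exponent.

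Sections~\ref{sec:notation}--\ref{sec:method} fix the notation, the model and the estimator. Section~\ref{sec:error} proves all the lemmas and the cubical case. Appendices~\ref{app:general} and~\ref{app:proof} state and deduce the general case. Appendix~\ref{app:counter} contains the counterexample, on which nothing else depends.

\section{Notations}\label{sec:notation}

\paragraph{Matrices}
We write $\norm{\cdot}$, $\fnorm{\cdot}$, $\norm{\cdot}_\star$ and $\norm{\cdot}_\infty$ for the spectral (or Euclidean), Frobenius, nuclear and entrywise maximum norms. Singular values $s_1(X)\ge s_2(X)\ge\cdots$ are padded with zeros. We use the duality $\langle X,Y\rangle\le\norm{X}\norm{Y}_\star$ and Weyl's inequality $|s_i(X)-s_i(Y)|\le\norm{X-Y}$. Scalar functions act entrywise.

\paragraph{Tensors and unfoldings}
Tensors have size $I_1\times\cdots\times I_N$ with $N\ge2$. Put $I_{[N]}=\prod_nI_n$ and $I_{(-n)}=I_{[N]}/I_n$. The mode-$n$ unfolding $\T X^{(n)}$ has size $I_n\times I_{(-n)}$, and the mode-$n$ product is defined by $(\T X\times_nU)^{(n)}=U\T X^{(n)}$. The square unfolding $\T X_\square$ divides the modes between rows and columns so that its dimensions $I_\square$ and $I_{\square^C}$ are as close as possible. We abbreviate
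\[
\rho=I_\square^{-1/2}+I_{\square^C}^{-1/2}.
\]

\paragraph{Divergence}
For $p,q\in(0,1)$, the Bernoulli divergence satisfies Pinsker's inequality:
\[
\KL(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}=\int_p^q\frac{x-p}{x(1-x)}\,dx\ge2(p-q)^2 .
\]

\section{Problem setting}\label{sec:setting}

We work in the model of \cite{YDWU21} throughout. The unknown tensor is $\T B\ne0$, and $I_n\le I_{(-n)}$ for every $n$. Put
\[
\psi=\norm{\T B}_\infty,\qquad \asp=\psi\sqrt{I_{[N]}}/\fnorm{\T B},\qquad s_{n,i}=s_i(\T B^{(n)}).
\]
The mask $\Omega$ has independent Bernoulli entries with means $\T P=\sigma(\T A)$. We observe $\Omega$ and the entrywise product $\T B\odot\Omega$. The parameter tensor satisfies
\[
\textbf{A1.}\ \ \norm{\T A_\square}_\star\le\theta\sqrt{I_{[N]}},\qquad\qquad
\textbf{A2.}\ \ \norm{\T A}_\infty\le\alpha ,
\]
and the estimator uses thresholds $\tau\ge\theta>0$ and $\gamma\ge\alpha>0$. On $[-\gamma,\gamma]$ the link $\sigma$ is differentiable, takes values in $(0,1)$, and has
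\[
L_\gamma=\sup_{|x|\le\gamma}\frac{|\sigma'(x)|}{\sigma(x)(1-\sigma(x))}<\infty .
\]
We take $\sigma$ nondecreasing. This is implicit in \cite{YDWU21}, where $\sigma(-\alpha)$ and $\sigma(-\gamma)$ serve as lower bounds on the propensities. Appendix~\ref{app:proof} also covers other links.

\section{Methodology}\label{sec:method}

The estimator of \cite{YDWU21} has two steps.

\paragraph{\textsc{ConvexPE}}
Let $\T S=\{\Gamma\in\RR^{I_\square\times I_{\square^C}}:\norm{\Gamma}_\star\le\tau\sqrt{I_{[N]}},\ \norm{\Gamma}_\infty\le\gamma\}$. Let $\widehat A$ be any maximizer over $\T S$ of
\[
\ell(\Gamma)=\langle\Omega_\square,\log\sigma(\Gamma)\rangle+\langle1-\Omega_\square,\log(1-\sigma(\Gamma))\rangle ,
\]
and define $\widehat{\T P}$ by $\widehat{\T P}_\square=\sigma(\widehat A)$.

\paragraph{\textsc{TenIPS}}
Form $\T Y=\T B\odot\Omega/\widehat{\T P}$, dividing entrywise. Given target ranks $1\le r_n\le I_n$, let $Q_n$ hold $r_n$ leading left singular vectors of $\T Y^{(n)}$. The output is
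\[
\widehat{\T X}=\T Y\times_1Q_1Q_1^\top\times_2\cdots\times_NQ_NQ_N^\top .
\]

For the analysis, put $\bar{\T X}=\T B\odot\Omega/\T P$ and $\delta=\fnorm{\T Y-\bar{\T X}}$. The entries of $\bar{\T X}-\T B$ are independent and centered, and
\begin{equation}\label{eq:triangle}
\norm{(\T Y-\T B)^{(n)}}\le\delta+\norm{(\bar{\T X}-\T B)^{(n)}} .
\end{equation}

\section{Error analysis}\label{sec:error}

We first bound $\delta$, and then show that the left side of \eqref{eq:triangle} controls the error of $\widehat{\T X}$.

\subsection{Error in propensity estimates}

We begin with the textbook net bound \cite[Section 4.4]{Ver18}.

\begin{lemma}\label{lem:net}
Let $W\in\RR^{d_1\times d_2}$ have independent centered entries, each confined to an interval of length $1$, and let $d=d_1+d_2$. Then $Z=\norm W$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{\lambda Z}\le9^de^{\lambda^2/2}\quad\text{for all }\lambda>0 .
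\end{equation}
Any random variable $Z$ satisfying \eqref{eq:mgf} is at most $3\sqrt d$ with probability at least $1-e^{-2d}$.
\end{lemma}

\begin{proof}
By comparing volumes, the two unit spheres have $\frac14$-nets of sizes at most $9^{d_1}$ and $9^{d_2}$. Approximating the top singular vectors gives $\norm W\le2\max u^\top Wv$, where $u,v$ range over the nets. Hoeffding's lemma states that $\E e^{tW_{ij}}\le e^{t^2/8}$ for real $t$, so $\E e^{2\lambda u^\top Wv}\le e^{\lambda^2/2}$. Summing over the nets gives \eqref{eq:mgf}. Markov's inequality with $\lambda=3\sqrt d$ bounds the failure probability by $9^de^{-9d/2}\le e^{-2d}$.
\end{proof}

The next lemma linearizes the link. It is an analogue of \cite[Theorem 4.12]{LT91} for biased coins, and we borrow from there the idea of changing one coordinate at a time. It is not needed for the logistic link.

\begin{lemma}\label{lem:contract}
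Let $\xi_1,\dots,\xi_m$ be independent centered Bernoulli variables, and let $T\subset\RR^m$ be compact and nonempty. Let each $\phi_i:\RR\to\RR$ be nondecreasing and $1$-Lipschitz, with $\phi_i(0)=0$. Then for $\lambda>0$,
\[
\E\exp\Big(\lambda\max_{t\in T}\sum_i\xi_i\phi_i(t_i)\Big)\le\E\exp\Big(\lambda\max_{t\in T}\sum_i\xi_it_i\Big).
\]
\end{lemma}

\begin{proof}
It suffices to show that replacing one function $\phi=\phi_i$ by the identity does not decrease the left side. Condition on the other variables, and let $f(t)$ be the sum of their terms. The variable $\xi_i$ equals $q$ with probability $p$ and $-p$ with probability $q$, where $p+q=1$. Let
\[
a=\max_{t\in T}\,[f(t)+q\phi(t_i)],\qquad b=\max_{t\in T}\,[f(t)-p\phi(t_i)]
\]
be attained at $x$ and $y$, respectively. Evaluating each objective at the other maximizer gives $\phi(y_i)\le a-b\le\phi(x_i)$. We may assume $y_i\le x_i$: otherwise both inequalities are equalities, so $y$ also attains $a$ and we take $x=y$. Hence $a-b=\phi(w)$ for some $w\in[y_i,x_i]$.

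Put $c=w-\phi(w)$. Since $u\mapsto u-\phi(u)$ is nondecreasing, evaluating at $x$ and $y$ shows that the two maxima after the replacement are at least $a+qc$ and $b-pc$. Since $\phi(w)$ lies between $0$ and $w$, we have $c(a-b)\ge0$. So $e^u\ge1+u$ gives
\[
pe^{\lambda(a+qc)}+qe^{\lambda(b-pc)}\ge pe^{\lambda a}+qe^{\lambda b}+\lambda pq\,c\,(e^{\lambda a}-e^{\lambda b})\ge pe^{\lambda a}+qe^{\lambda b}.\qedhere
\]
\end{proof}

As in \cite{DPVW14,MC19}, we now compare the likelihood of the estimate with that of the truth.

\begin{lemma}\label{lem:prop}
Let $d=I_\square+I_{\square^C}$. With probability at least $1-e^{-2d}$,
\[
\fnorm{\widehat{\T P}-\T P}^2\le3L_\gamma\tau\rho\,I_{[N]}
\qquad\text{and}\qquad
\delta\le\frac{\asp\fnorm{\T B}}{\sigma(-\gamma)\sigma(-\alpha)}\sqrt{3L_\gamma\tau\rho}.
\]
\end{lemma}

\begin{proof}
Assume $L_\gamma>0$, since otherwise $\widehat{\T P}=\T P$. Let $g=\log\frac{\sigma}{1-\sigma}$ on $[-\gamma,\gamma]$, extended to $\RR$ by its endpoint values. It is nondecreasing and $L_\gamma$-Lipschitz. For any $\Gamma\in\T S$, optimality of $\widehat A$ and the definition of $\KL$ give
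\begin{equation}\label{eq:basic}
0\le\ell(\widehat A)-\ell(\Gamma)=\big\langle\Omega_\square-\sigma(\Gamma),\,g(\widehat A)-g(\Gamma)\big\rangle-\sum_{i,j}\KL\big(\sigma(\Gamma_{ij}),\sigma(\widehat A_{ij})\big).
\end{equation}
Put $A=\T A_\square\in\T S$, $\xi=(\Omega-\T P)_\square$, $R=\tau\sqrt{I_{[N]}}$ and $\phi_{ij}(u)=[g(A_{ij}+u)-g(A_{ij})]/L_\gamma$. Taking $\Gamma=A$ in \eqref{eq:basic} and using Pinsker's inequality, we get
\[
\fnorm{\widehat{\T P}-\T P}^2\le L_\gamma RZ,\qquad\text{where}\quad Z=\frac1{2R}\max_{D\in\T S-A}\sum_{i,j}\xi_{ij}\phi_{ij}(D_{ij}).
\]
Every $D\in\T S-A$ has $\norm D_\star\le2R$, so $\langle\xi,D\rangle\le2R\norm\xi$. Lemma~\ref{lem:contract} therefore gives $\E e^{\lambda Z}\le\E e^{\lambda\norm\xi}$. By Lemma~\ref{lem:net}, $Z\le3\sqrt d$ with the stated probability. The first claim follows because $R\sqrt d\le\tau\rho I_{[N]}$. The second follows from the first and the entrywise bound
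\[
|\T Y-\bar{\T X}|\le\frac{\psi\,|\widehat{\T P}-\T P|}{\sigma(-\gamma)\sigma(-\alpha)}.\qedhere
\]
\end{proof}

\subsection{Error in tensor completion: special case}

\begin{theorem}\label{thm:special}
Suppose $I_1=\cdots=I_N=I$, every $\T B^{(n)}$ has rank $r<I$, and the target rank is $(r,\dots,r)$. With probability at least $1-I^{-1}$,
\[
\frac{\fnorm{\widehat{\T X}-\T B}}{\fnorm{\T B}}\le\sqrt{(4N+1)r}\;\eta,
\qquad\text{where}\quad
\eta=\frac{\asp}{\sigma(-\alpha)}\bigg(\sqrt{\frac{18}{I}}+\frac{\sqrt{6L_\gamma\tau}}{\sigma(-\gamma)}\,I^{-\lfloor N/2\rfloor/4}\bigg).
\]
\end{theorem}

For comparison, \cite[Theorem 4]{YDWU21} states the bound $CN\sqrt{r\log I/I}$ with the same probability. It assumes $I\ge rN\log I$, and $C$ depends on the condition numbers of the unfoldings. Its derivation also treats $\asp,\alpha,\gamma,\tau$ and the link as fixed. Under that convention, Theorem~\ref{thm:special} gives $C\sqrt{Nr/I}$ for $N\ge4$, with no assumption on size or conditioning. For $N=2,3$ it gives $C\sqrt r\,I^{-1/4}$, and Appendix~\ref{app:counter} shows that the exponent $1/4$ cannot be improved.

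Both the special and the general case follow from one deterministic lemma. Its first step is the usual HOSVD decomposition \cite{DDV00}, which \cite{YDWU21} also uses. Its second step applies Wedin's pairing of left and right singular vectors \cite{Wed72} to a single pair. At exact rank, that step recovers the spectral-norm form of the projection bound in \cite{ZX18,LHZ20}.

\begin{lemma}\label{lem:hosvd}
Let $\T B$ have any shape and rank. If $\norm{(\T Y-\T B)^{(n)}}\le\Delta$ and $s_{n,r_n}>s_{n,r_n+1}$ for every $n$, then
\begin{equation}\label{eq:hosvd}
\fnorm{\widehat{\T X}-\T B}^2\le\Delta^2\min_nr_n+\sum_{n=1}^N\frac{4r_ns_{n,r_n}^2\Delta^2}{(s_{n,r_n}-s_{n,r_n+1})^2}+\sum_{n=1}^N\sum_{i>r_n}s_{n,i}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The maps $\Pi_n:\T X\mapsto\T X\times_nQ_nQ_n^\top$ are commuting orthogonal projections. Their product $\Pi$ is thus an orthogonal projection, and $\Id-\Pi\preceq\sum_n(\Id-\Pi_n)$, as one sees in a common eigenbasis. Since $\widehat{\T X}=\Pi\T Y$,
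\[
\fnorm{\widehat{\T X}-\T B}^2=\fnorm{\Pi(\T Y-\T B)}^2+\fnorm{(\Id-\Pi)\T B}^2
\le\min_n\fnorm{\Pi_n(\T Y-\T B)}^2+\sum_n\fnorm{(\Id-\Pi_n)\T B}^2 .
\]
The mode-$n$ unfolding of $\Pi_n(\T Y-\T B)$ has rank at most $r_n$ and norm at most $\Delta$. This gives the first term of \eqref{eq:hosvd}.

Now fix $n$ and drop it from the notation. Write the unfoldings as $Y$ and $B$, with SVD $B=\sum_is_iu_iv_i^\top$. Let $F=\Id-QQ^\top$ and $H=\Id-VV^\top$, where $V$ holds the right singular vectors of $Y$ that match $Q$. Then $FY=YH=FYH$, and this matrix has norm $s_{r+1}(Y)\le s_{r+1}+\Delta$. For $i\le r$,
\[
s_i\norm{Fu_i}=\norm{FBv_i}\le\Delta+\norm{FYHv_i}\le2\Delta+s_{r+1}\norm{Hv_i}.
\]
Transposing gives $s_i\norm{Hv_i}\le2\Delta+s_{r+1}\norm{Fu_i}$. Whichever of the two has the larger left side yields
\begin{equation}\label{eq:pair}
\max\{\norm{Fu_i},\norm{Hv_i}\}\le\frac{2\Delta}{s_i-s_{r+1}} .
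\end{equation}
The $v_i$ are orthonormal, and $s_i/(s_i-s_{r+1})\le s_r/(s_r-s_{r+1})$ for $i\le r$. Hence
\[
\fnorm{FB}^2=\sum_is_i^2\norm{Fu_i}^2\le\frac{4rs_r^2\Delta^2}{(s_r-s_{r+1})^2}+\sum_{i>r}s_i^2 .
\]
Summing over the modes finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:special}]
Each entry of $\bar{\T X}-\T B$ lies in an interval of length $\psi/\sigma(-\alpha)$. Apply Lemma~\ref{lem:net} to its $N$ rescaled unfoldings to get
\[
\norm{(\bar{\T X}-\T B)^{(n)}}\le\frac{3\psi\sqrt{2I^{N-1}}}{\sigma(-\alpha)}=\frac{\asp\fnorm{\T B}}{\sigma(-\alpha)}\sqrt{\frac{18}I}.
\]
Apply Lemma~\ref{lem:prop} as well, noting that $\rho\le2I^{-\lfloor N/2\rfloor/2}$. In all $N+1$ applications $d\ge2I^{N/2}$, so the total failure probability is at most $(N+1)e^{-4I^{N/2}}\le(N+1)/(8I^N)\le I^{-1}$. By \eqref{eq:triangle}, Lemma~\ref{lem:hosvd} then applies with $\Delta=\eta\fnorm{\T B}$. Since $s_{n,r+1}=0$, the right side of \eqref{eq:hosvd} equals $(4N+1)r\Delta^2$.
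\end{proof}

\section{Conclusion}

The \textsc{TenIPS} bound reduces to two elementary facts: a two-point inequality for a biased coin, and the estimate \eqref{eq:pair} for one pair of singular vectors. For orders two and three, the rate is limited by overfitting in the propensity step. It would be useful to know whether estimating the propensities from a separate part of the mask improves the rate when $\T A$ has exactly low rank.

\appendix

\section{Error in tensor completion: general case}\label{app:general}

The following is \cite[Theorem 5]{YDWU21}, with the error bound multiplied through by $\fnorm{\T B}^2$ and with its unspecified constant $C_1$ equal to $1$.

\begin{theorem}\label{thm:general}
In the setting of Sections~\ref{sec:setting} and~\ref{sec:method}, let $\epsilon>0$ and $\Delta=\delta+\epsilon\fnorm{\T B}$. With probability at least
\begin{equation}\label{eq:prob}
1-\frac1{I_\square+I_{\square^C}}-\sum_{n=1}^N(I_n+I_{(-n)})\exp\bigg[-\frac{\epsilon^2\fnorm{\T B}^2\sigma(-\alpha)/2}{I_{(-n)}\psi^2+\epsilon\psi\fnorm{\T B}/3}\bigg],
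\end{equation}
we have $\displaystyle\delta\le\frac{\asp\fnorm{\T B}}{\sigma(-\gamma)\sigma(-\alpha)}\sqrt{4eL_\gamma\tau\rho}$ and
\begin{equation}\label{eq:general}
\fnorm{\widehat{\T X}-\T B}^2\le\Delta^2\min_nr_n
+\sum_{n=1}^N\frac{(2s_{n,1}+\Delta)^2}{(s_{n,r_n}+s_{n,r_n+1})^2}\cdot\frac{12r_ns_{n,1}^2\Delta^2}{(s_{n,r_n}-s_{n,r_n+1})^2}
+\sum_{n=1}^N\sum_{i>r_n}s_{n,i}^2 .
\end{equation}
A term with zero denominator is read as $+\infty$.
\end{theorem}

\section{Proof for Theorem~\ref{thm:general}}\label{app:proof}

The sum in \eqref{eq:prob} is the tail bound of the matrix Bernstein inequality, so at this point we use that inequality, as \cite{YDWU21} does. It reads as follows \cite[Theorem 1.6.2]{Tro15}. Let $S_k$ be independent centered $d_1\times d_2$ matrices with $\norm{S_k}\le M$, and suppose $\sum_k\E S_kS_k^\top$ and $\sum_k\E S_k^\top S_k$ have norm at most $\nu$. Then for $t\ge0$,
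\[
\mathbb P\Big\{\Big\Vert\sum_kS_k\Big\Vert\ge t\Big\}\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\nu+Mt/3}\Big).
\]

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $(\bar{\T X}-\T B)^{(n)}$ as a sum of single-entry matrices. Each entry is bounded by $M=\psi/\sigma(-\alpha)$ and has variance at most $\psi^2/\sigma(-\alpha)$. Both variance matrices are diagonal, so we may take $\nu=I_{(-n)}\psi^2/\sigma(-\alpha)$. Set $t=\epsilon\fnorm{\T B}$, and take a union bound over the $N$ modes and Lemma~\ref{lem:prop}, using $e^{-2d}\le1/d$ and $3\le4e$. With probability at least \eqref{eq:prob}, the bound on $\delta$ holds and, by \eqref{eq:triangle}, $\norm{(\T Y-\T B)^{(n)}}\le\Delta$ for all $n$.

If some gap $s_{n,r_n}-s_{n,r_n+1}$ vanishes, then \eqref{eq:general} is trivial. Otherwise Lemma~\ref{lem:hosvd} gives \eqref{eq:hosvd}. This implies \eqref{eq:general} term by term, because $s_{n,r_n+1}\le s_{n,r_n}\le s_{n,1}$.
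\end{proof}

\paragraph{Links that are not monotone}
Theorem~\ref{thm:general} remains true for such links if $\sigma(-\alpha)$ and $\sigma(-\gamma)$ are read as the minima of $\sigma$ on $[-\alpha,\alpha]$ and $[-\gamma,\gamma]$. In the proof of Lemma~\ref{lem:prop}, define $Z'$ like $Z$, but with the nondecreasing $1$-Lipschitz functions $(\phi_{ij}(u)+u)/2$. Then $Z\le2Z'+\norm\xi\le9\sqrt d$ with probability at least $1-2e^{-2d}$. This suffices, since $9\le4e$ and $2e^{-2d}\le1/d$.

\section{The cubical rate for orders two and three}\label{app:counter}

To pass from the general bound to the cubical one, \cite[Appendix B.2]{YDWU21} treats the propensity term as $O(\sqrt{N\log I/I})$. For $N=2,3$, however, the square unfolding has a side of length $I$, and the available bound has order $I^{-1/4}$. This gap cannot be repaired.

\begin{proposition}\label{prop:counter}
Let $N\in\{2,3\}$ and $\sigma(x)=1/(1+e^{-x})$. Let $\T B$ be the all-ones cubical tensor of side $I$, and use target rank $(1,\dots,1)$. There are constants $\alpha=\gamma$ and $\theta=\tau$, and rank-one tensors $\T A$ satisfying \textbf{A1} and \textbf{A2}, such that
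\[
\fnorm{\widehat{\T X}-\T B}/\fnorm{\T B}\ge I^{-1/4}
\]
with probability tending to $1$ as $I\to\infty$ through perfect squares.
\end{proposition}

Here the rank, the spikiness and the condition numbers of $\T B$ all equal $1$, so every hypothesis of \cite[Theorem 4]{YDWU21} holds for large $I$. The idea is that \textsc{ConvexPE} spends its nuclear norm budget fitting the noise in about $\sqrt I$ slices, whose observed entries then receive too little weight.

We use one fact about random matrices \cite{YBK88}. Suppose an $m\times J$ matrix has i.i.d.\ entries from a fixed bounded centered law with variance $s^2$. If $J\to\infty$ and $m/J\to y<\infty$, then its norm is at most $(1+\sqrt y+o(1))s\sqrt J$ with probability tending to $1$. The case $y=0$ follows from the case $y>0$ by adding rows.

\begin{proof}
Let $a\ge4$ be a constant, chosen below. Put
\[
K=\lceil ae^a\rceil,\qquad\alpha=\gamma=a,\qquad\theta=\tau=a+K,\qquad k=K\sqrt I,\qquad J=I^{N-1}.
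\]
After relabeling modes and transposing, the square unfolding is the $I\times J$ mode-$1$ unfolding, and we identify tensors with these matrices. Let $A$ equal $0$ on the top $k$ rows and $a$ on the others. Then \textbf{A1} and \textbf{A2} hold. All estimates on random quantities below hold with probability tending to $1$.

\emph{The estimate overfits.} Let $\Gamma$ equal $2\Omega-1$ on the top rows and $a$ on the others. It lies in $\T S$, since
\[
\norm\Gamma_\star\le k\sqrt J+a\sqrt{IJ}=\tau\sqrt{IJ}.
\]
Let $G=\Omega-\sigma(\Gamma)$ and $\mu=\sigma(-1)$. The top block of $G$ has i.i.d.\ symmetric entries $\pm\mu$. The bottom block has i.i.d.\ centered entries of variance at most $e^{-a}$. The fact above, applied to each block, and Chebyshev's inequality give
\[
\norm G^2\le(\mu^2+4e^{-a}+o(1))J,\qquad\langle G,\Gamma\rangle=(\mu+o(1))kJ .
\]
Also $\norm{\widehat A}_\star\le\tau\sqrt{IJ}\le(1+e^{-a})k\sqrt J$. For the logistic link, $g$ is the identity on $[-a,a]$, so \eqref{eq:basic} yields
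\begin{equation}\label{eq:overfit}
\sum_{i,j}\KL(\sigma(\Gamma_{ij}),\widehat P_{ij})\le\norm G\norm{\widehat A}_\star-\langle G,\Gamma\rangle
\le\Big[\Big(\mu+\frac{2e^{-a}}\mu\Big)(1+e^{-a})-\mu+o(1)\Big]kJ\le8e^{-a}kJ .
\end{equation}
The last step uses $\mu+2(1+e^{-4})/\mu<7.9$.

\emph{The top rows are underweighted.} The ratio $\KL(\sigma(1),\sigma(x))/(2-x)$ is continuous and positive on $(-\infty,\log2]$, and tends to $\sigma(1)$ at $-\infty$. So it is at least an absolute constant $c>0$ there. On the same interval, $e^{-x}/(2-x)$ is decreasing. Treating $x\le\log2$ and $x>\log2$ separately, we obtain
\[
\frac1{\sigma(x)}=1+e^{-x}\le\frac32+\frac{e^a}{ca}\,\KL(\sigma(1),\sigma(x))\qquad\text{for all }x\ge-a .
\]
Choose $a$ so that $8/(ca)<1/20$. Apply this inequality with $x=\widehat A_{ij}$ to the $(\frac12+o(1))kJ$ observed top entries, at which $\Gamma_{ij}=1$. If $h$ is the indicator vector of the top rows, then \eqref{eq:overfit} gives
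\[
0\le h^\top Y\mathbf 1\le\Big(\frac34+\frac8{ca}+o(1)\Big)kJ\le\frac45kJ .
\]

\emph{The HOSVD keeps this bias.} Let $v$ be the leading right singular vector of $Y$. The proof of Theorem~\ref{thm:special} gives $\norm{Y-B}=o(\sqrt{IJ})$. By \eqref{eq:pair}, $\norm{v-\mathbf 1/\sqrt J}=o(1)$ for a suitable choice of sign. The entries of $Y$ are bounded, so $\norm{h^\top Y}=O(k\sqrt J)$. The matrix $\widehat X$ is $Yvv^\top$ multiplied on the right by an orthogonal projection. Therefore
\[
\norm{h^\top\widehat X}\le|h^\top Yv|\le\big(\tfrac45+o(1)\big)k\sqrt J,\qquad\text{whereas}\quad\norm{h^\top B}=k\sqrt J .
\]
Since $\norm h=\sqrt k$ and $K>200$,
\[
\frac{\fnorm{\widehat X-B}}{\fnorm B}\ge\frac{(\frac15-o(1))\sqrt{kJ}}{\sqrt{IJ}}=\big(\tfrac15-o(1)\big)\sqrt K\,I^{-1/4}\ge I^{-1/4}.\qedhere
\]
\end{proof}

\end{document}
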